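# A Self-Calibrating Derivative-Free Method with an Inexact Oracle and Its Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a function of $n$ variables with $L$-Lipschitz gradient and initial gap $\Delta$, using an oracle whose error is at most $C\delta$ when accuracy $\delta$ is requested. We propose a method that is given none of $L$, $C$, $\Delta$ and $\epsilon$. For all small $\epsilon$, with high probability, it returns a point with gradient norm at most $\epsilon$ after $\mathcal O(nL\Delta\epsilon^{-2})$ calls. The hidden constant is absolute, so both the squared logarithm and the quadratic dependence on $C$ disappear from a recent bound of Grapiglia. If a call costs $\delta^{-p}$, the same run has total cost $\mathcal O\big(nL\Delta\epsilon^{-2}(\sqrt nLC\epsilon^{-2})^p\big)$ for every fixed $p\ge0$. For $n\gtrsim\ln^2(L\Delta\epsilon^{-2})$, we prove a matching lower bound for methods that know all the constants and make at most $e^{\sqrt n}$ calls. The method learns $C$ by repeating a few evaluations at higher accuracy. We show that without such over-accurate calls, the number of calls must grow almost linearly with $C$.

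## 1 Introduction

In derivative-free optimization, function values often come from a simulation or an experiment with an adjustable tolerance $\delta$. The order of the error is usually known, while the constant in front of it is not. Grapiglia [7] modeled this by an oracle satisfying $|f_\delta(u)-f(u)|\le C\delta$ with $C$ unknown, and analyzed an inexact version (ISTP) of the Stochastic Three Points method [2]. Given guesses $\hat L,\hat C$ and a stepsize scale $D$, his main theorem [7, Theorem 2.5] shows that an expected gradient norm of at most $\epsilon$ is reached within

$$\mathcal O\left(\frac n{\epsilon^{2}}\max\left\{\frac{\Delta^2}{D^2},\ G^2L^2D^2\ln^2\frac{\sqrt nGLD}{\epsilon}\right\}\right)\ \text{calls},\qquad G=1+\frac{C\hat L}{\hat CL}. \tag{1}$$

If accuracy were free, one could request extremely small tolerances and run a method designed for exact values, such as [6]. A meaningful improvement of (1) must therefore also account for the accuracies $\delta_1,\delta_2,\ldots$ that are requested. We use the costs

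$$W_p=\sum_i\delta_i^{-p},\qquad p\ge0,$$

where $W_0$ is the number of calls; see [14] for another study of the cost of tunable accuracy. For ISTP, (1) gives $W_p=\mathcal O\big((n\epsilon^{-2}\ln^2(n/\epsilon))^{1+p}\big)$.

Robert and Bianchin [12] subsequently obtained $\mathcal O(nL\Delta\epsilon^{-2})$ calls when the stepsize is tuned to $L$ and $\epsilon$ and the errors are $\mathcal O(\epsilon^2/(nL))$. Their untuned method retains the squared logarithm. For exact values, Xia and Yuan [15] proved a lower bound of order $nT$, with $T=L\Delta\epsilon^{-2}$, when $n\gtrsim T\ln T$. The classical remedy for an unknown error constant is to make all tolerances vanish faster than necessary [8, 10], which overpays on every call.

In this paper, we show that ignorance of $L$ and $C$ costs only a constant factor as $\epsilon\to0$. The difficulty is that slow progress may be caused either by curvature or by oracle error. Blaming curvature wrongly wastes calls, while blaming the oracle wrongly wastes accuracy. Our method decides between the two by *auditing* a small random sample of its failed steps. We prove three results.

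- One parameter-free method achieves $W_p=\mathcal O\big(nT(\sqrt nLC\epsilon^{-2})^p\big)$ for every $p\ge0$, with a constant depending only on $p$ (Theorem 2.6). Theorem 2.5 is a nonasymptotic version.
- This cost is optimal for arbitrary adaptive choices of the accuracies, even when all constants are known (Theorem 3.4).
- A method that never requests much more accuracy than it needs must pay a factor almost linear in $C$ in its number of calls (Theorem 3.5).

Several ingredients have earlier sources. Central differences in a random orthonormal basis, and their analysis by the Poincaré inequality, appear in Loginov et al. [9]. This estimator supplies the factor $\sqrt n$ in the accuracy, and we do not claim it as new. Berahas, Byrd and Nocedal [1] re-estimate the noise level after a failed line search. Our hard functions use the hidden chains and bounded projection of [4], together with the idea from [15] of making each link of a chain wait for an estimation problem. Our hard oracle repeats its current prediction unless that prediction is too inaccurate, a device familiar from private query answering [13].

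Section 2 describes and analyzes the method. Section 3 contains the lower bounds, and Section 4 treats model-free steady-state optimization.

## 2 New Method and its Complexity Analysis

We wish to minimize $f:\mathbb R^n\to\mathbb R$, starting from $u_0$, under the assumptions of [7]:

**A1.** $f$ has a global minimizer $u^*$, and $f(u_0)-f(u^*)\le\Delta$, where $\Delta>0$.

**A2.** $\nabla f$ is $L$-Lipschitz continuous.

**A3.** A call $(u,\delta)\in\mathbb R^n\times\mathbb R_{++}$ returns a value $f_\delta(u)$ with $|f_\delta(u)-f(u)|\le C\delta$.

The error may depend on earlier calls, as it does in [7, Algorithm 3], but not on random draws yet to be made. A point is *$\epsilon$-stationary* if its gradient has norm at most $\epsilon$. We write

$$T=\frac{L\Delta}{\epsilon^2},\qquad \delta_*=\frac{\epsilon^2}{\sqrt n\,LC}.$$

A *frame* is a uniformly random orthonormal basis $S=(s_1,\ldots,s_n)$. Define

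$$g(x,r,\delta,S)=\sum_{i=1}^n\frac{f_\delta(x+rs_i)-f_\delta(x-rs_i)}{2r}\,s_i,$$

and let $g^0$ be the same vector computed from exact values. If the $2n$ values have errors at most $\zeta$, then

$$\|g-g^0\|\le\sqrt n\,\zeta/r. \tag{2}$$

We call the frame *regular* if $\|g^0-\nabla f(x)\|\le\epsilon/16$. The first lemma, whose argument is that of [9], shows that most frames are regular.

**Lemma 2.1.** *Suppose that A2 holds and $r\le2^{-7}\epsilon/L$. Then a frame is irregular with probability at most $1/32$.*

*Proof.* Let $\rho(s)=[f(x+rs)-f(x-rs)]/(2r)-\langle\nabla f(x),s\rangle$. This function is odd, and $\|\nabla\rho\|\le Lr$ on the unit ball. For $n\ge2$, the Poincaré inequality on the unit sphere gives $E\rho(s_i)^2\le L^2r^2/(n-1)$. For $n=1$, we have $|\rho(s_1)|\le Lr$. Hence $E\|g^0-\nabla f(x)\|^2=\sum_iE\rho(s_i)^2\le2L^2r^2$, and Markov's inequality completes the proof. □

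The basic routine performs $M$ trials with fixed estimates $\hat L$ and $\hat C$.

**Algorithm 1.** $\texttt{Block}(u,\hat L,\hat C,M)$

**Step 0.** Set

$$\alpha=\frac{\epsilon}{4\hat L},\qquad r=\frac{\epsilon}{2^7\hat L},\qquad\tau=\frac{\epsilon^2}{2^6\hat L},\qquad\delta=\frac{\epsilon^2}{2^{12}\sqrt n\,\hat L\hat C}, \tag{3}$$

and let $x:=u$, $\phi:=f_\delta(u)$.

**Step 1.** Perform the following trial $M$ times. Draw a frame $S$ and compute $g=g(x,r,\delta,S)$. Let $x^+=x-\alpha g/\|g\|$ (with $x^+=x$ if $g=0$) and $\phi^+=f_\delta(x^+)$. If $\phi^+\le\phi-\tau$, the trial *succeeds*, and we set $(x,\phi):=(x^+,\phi^+)$. Otherwise it *fails*.

**Step 2.** Return $x$.

A trial with *base point* $x$ uses $2n+2$ values: those defining $g$, together with $\phi$ and $\phi^+$. The next lemma identifies the possible causes of a failure.

**Lemma 2.2.** *Suppose that A2 holds. A trial succeeds if $\hat L\ge L$, $\|\nabla f(x)\|>\epsilon/2$, its frame is regular, and all the values it uses have errors at most $2\hat C\delta$.*

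*Proof.* By (2) and (3), $\|g-\nabla f(x)\|\le\epsilon/8$. Thus $g\ne0$ and

$$\langle\nabla f(x),g/\|g\|\rangle\ge\|g\|-\epsilon/8\ge\epsilon/4.$$

By A2, $f(x^+)\le f(x)-\alpha\epsilon/4+\hat L\alpha^2/2=f(x)-2\tau$. Since $4\hat C\delta\le\tau$, it follows that $\phi^+\le\phi-\tau$. □

Calls made inside a block are *working calls*. The method also makes a few *reference calls* at a finer accuracy $\bar\delta$. A working value is *refuted* by a reference value at the same point if

$$|f_\delta(x)-f_{\bar\delta}(x)|>\hat C(\delta+\bar\delta).$$

By A3, a refutation proves that $\hat C<C$.

**Algorithm 2.** Audited Descent Method

**Step 0.** Given $u_0$, $\epsilon>0$, $\beta\in(0,1)$ and an integer $m\ge1$, define

$$\Lambda=2^m,\qquad B=\lceil\log_2(20m/\beta)\rceil,\qquad\bar r=\frac{\epsilon}{2^7\Lambda},\qquad\bar\delta=\frac{\epsilon^2}{2^{13}\sqrt n\,\Lambda^2}.$$

Set $\hat L:=\hat C:=1/\Lambda$, $M:=16B$, $u:=u_0$ and $\bar\phi:=f_{\bar\delta}(u)$.

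**Step 1.** Compute $u^+=\texttt{Block}(u,\hat L,\hat C,M)$ and $\bar\phi^+=f_{\bar\delta}(u^+)$. If $\bar\phi^+\le\bar\phi-M\tau/4$, *accept* the block: set $(u,\bar\phi,M):=(u^+,\bar\phi^+,2M)$ and repeat Step 1.

**Step 2.** If the initial value of $\phi$ in the last block is refuted by $\bar\phi$, or its final value is refuted by $\bar\phi^+$, double $\hat C$ and go to Step 5.

**Step 3.** Sample $B$ failed trials of the last block, uniformly and independently. At the base point $x$ of each, compute the median of $\|g(x,\bar r,\bar\delta,S)\|$ over $2B+1$ new frames. If a median is at most $3\epsilon/4$, return the corresponding $x$.

**Step 4.** Re-evaluate at accuracy $\bar\delta$ every value used by the sampled trials. If one of them is refuted, double $\hat C$. Otherwise double $\hat L$.

**Step 5.** If $\max\{\hat L,\hat C\}>\Lambda$, return $u$. Otherwise set $M:=16B$ and go to Step 1.

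In every block we have $\bar\delta\le\delta$. Suppose that Step 3 is reached after a block with $\nu$ successes. Then

$$M\tau/4>\bar\phi-\bar\phi^+\ge\nu\tau-4\hat C\delta\ge(\nu-1)\tau.$$

Hence more than $M/2$ trials failed, and Step 3 is well defined.

A *phase* is the part of the run during which $(\hat L,\hat C)$ stays fixed. The following count holds for every outcome of the random draws and for any $L$ and $C$.

**Lemma 2.3.** *Suppose that A1 and A3 hold. Then Algorithm 2 terminates after at most $5m$ phases. Let $\hat L_{\max}\le\Lambda$ be the largest value of $\hat L$ used in a block, and let $X=2^8\hat L_{\max}(\Delta+2C\bar\delta)\epsilon^{-2}$. The algorithm makes at most $4n(2X+80mB)$ working calls and $\mathcal O\big(m(nB^2+\ln(2+X))\big)$ reference calls.*

*Proof.* Each estimate can be doubled $2m$ times without exceeding $\Lambda$, so there are at most $4m+1\le5m$ phases.

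The total decrease of $\bar\phi$ is at most $\Delta+2C\bar\delta$, and an accepted block decreases it by at least $M\tau/4$. Thus the accepted blocks contain at most $X$ trials in total. Within a phase the block lengths double, so the final block has $16B$ more trials than the preceding ones together. Consequently, there are at most $2X+80mB$ trials overall, and at most $\log_2(2+X)$ blocks per phase.

A block makes $1+(2n+1)M\le4nM$ working calls and is followed by one reference call. Steps 3 and 4 make $\mathcal O(nB^2)$ reference calls per phase. □

The next lemma shows that the audits increase an estimate only when it is too small.

**Lemma 2.4.** *Suppose that A1–A3 hold with $L,C\in[1/\Lambda,\Lambda]$. With probability at least $1-\beta$, we have $\hat L\le2L$ and $\hat C\le2C$ throughout Algorithm 2, and the returned point is $\epsilon$-stationary.*

*Proof.* Condition on the history at the start of a phase, and consider three events in that phase.

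(i) *Some median in Step 3 uses at least $B+1$ irregular frames.* By Lemma 2.1, this has probability at most $B\binom{2B+1}{B+1}32^{-B-1}\le2^{-B}$.

(ii) *We have $\hat L\ge L$, and some block has at least $M/8$ irregular frames.* Lemma 2.1 applies to each frame conditionally on the past. For one block, the probability is therefore at most

$$\binom{M}{M/8}32^{-M/8}\le(e/4)^{M/8}\le2^{-M/16}.$$

Summing over $M=16B,32B,\ldots$ gives at most $2\cdot2^{-B}$.

(iii) *We have $\hat L\ge L$, event (ii) does not occur, and Step 3 samples only trials with irregular frames.* More than $M/2$ trials failed, so this has probability at most $4^{-B}$.

With probability at least $1-20m2^{-B}\ge1-\beta$, none of these events occurs in any phase. Assume this from now on. Since $\sqrt nC\bar\delta/\bar r\le\epsilon/64$, every median is within $\epsilon/4$ of the true gradient norm. In particular, a point returned at Step 3 is $\epsilon$-stationary.

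Suppose that $\hat L$ is doubled while $\hat L\ge L$. Some sampled trial has a regular frame. Its base point satisfies $\|\nabla f(x)\|>\epsilon/2$, because Step 3 did not return it. None of its values was refuted, so their errors are at most

$$\hat C\delta+(\hat C+C)\bar\delta\le\hat C\delta+2\Lambda\bar\delta\le2\hat C\delta.$$

By Lemma 2.2 this trial succeeded, which is a contradiction.

Thus $\hat L$ is doubled only when $\hat L<L$. Likewise, $\hat C$ is doubled only after a refutation, hence only when $\hat C<C$. This proves both bounds. The estimates are powers of two and $L,C\le\Lambda$, so neither estimate exceeds $\Lambda$. The algorithm therefore terminates at Step 3. □

Combining the two lemmas, we obtain a bound in which the uncertainty about $L$ and $C$ contributes only an additive term.

**Theorem 2.5.** *Suppose that A1–A3 hold with $L,C\in[2^{-m},2^m]$. With probability at least $1-\beta$, Algorithm 2 returns an $\epsilon$-stationary point, and its calls consist of*

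- *at most $2^{12}nT+321\,nmB$ working calls, each with $\delta\ge2^{-14}\delta_*$;*
- *$\mathcal O\big(m(nB^2+\ln(2+T))\big)$ reference calls.*

*Proof.* On the event of Lemma 2.4, we have $X\le2^9T+2^{10}LC\bar\delta\epsilon^{-2}\le2^9T+1/8$. The counts follow from Lemma 2.3, and the bound on $\delta$ follows from (3). □

The remaining inputs are removed by letting the range grow slowly.

**Algorithm 3.** Parameter-Free Audited Descent Method

**Step 0.** Given $u_0$, set $j:=1$.

**Step 1.** Let $u_j$ be the output of Algorithm 2 started at $u_0$, with $\epsilon_j=2^{-j}$, $\beta_j=16^{-j}$ and $m_j=\lceil\sqrt j\rceil$. Set $j:=j+1$ and repeat Step 1.

We can now state the main result.

**Theorem 2.6.** *For all $L,C,\Delta>0$ and $p\ge0$ there is $\bar\epsilon>0$, independent of $n$, $f$ and the oracle, with the following property. Suppose that A1–A3 hold, let $0<\epsilon\le\bar\epsilon$, and let $J=\lceil\log_2(1/\epsilon)\rceil$. With probability at least $1-\epsilon^2$, the iterate $u_J$ of Algorithm 3 satisfies $\|\nabla f(u_J)\|\le\epsilon$, and the calls made until it is produced satisfy*

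$$W_0\le2^{15}\,\frac{nL\Delta}{\epsilon^2},\qquad W_p\le2^{15}\,\frac{nL\Delta}{\epsilon^2}\left(\frac{2^{16}\sqrt n\,LC}{\epsilon^2}\right)^p. \tag{4}$$

*Proof.* For small $\epsilon$, Theorem 2.5 applies to every run with $J/2<j\le J$. Its conclusion holds for all these runs except with probability $\sum_{j>J/2}16^{-j}\le4^{-J}\le\epsilon^2$.

We have $\epsilon_J>\epsilon/2$ and $\sum_{j\le J}4^j\le\frac{16}3\epsilon^{-2}$. Hence the leading terms in Theorem 2.5 account for at most $\frac{16}3\cdot2^{12}nT$ calls, each with $\delta\ge2^{-16}\delta_*$. They contribute at most two thirds of each bound in (4).

In what follows, the $o(J)$ terms depend only on $L,C,\Delta,p$. The other calls in these runs number at most $n2^{o(J)}$. By Lemma 2.3, the runs with $j\le J/2$ make at most $n2^{J+o(J)}$ calls. Every call has $\delta$ at least the reference accuracy of run $J$, which is at least $2^{-o(J)}\delta_*$. These calls therefore add at most $n2^{J+o(J)}$ to $W_0$ and at most $n2^{J+o(J)}\delta_*^{-p}$ to $W_p$. Since $T\ge L\Delta4^{J-1}$, they fit in the remaining third when $\epsilon$ is small. □

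**Remark 2.7.** *The criterion in expectation used in [7] follows as well. Stored values never increase, so every output $x$ of Algorithm 2 has $f(x)-f(u^*)\le\Delta+C\Lambda^2\epsilon^2$. Moreover, $\|\nabla f(x)\|^2\le2L(f(x)-f(u^*))$. If $u_J$ is replaced by $u_0$ whenever the call bound in (4) is exceeded, the expected gradient norm is at most $\epsilon+\mathcal O(\epsilon^2)$.*

## 3 Lower Complexity Bounds

In this section, a method may choose its points and accuracies adaptively and at random. Its output is counted as a last call. We denote by $\mathcal F(L,\Delta)$ the class of functions satisfying A1 and A2. The letter $c$ denotes absolute constants that may change from line to line.

We first bound what one rounded linear measurement reveals about a Gaussian vector. We use Prékopa's theorem that marginals of log-concave functions are log-concave [11]. We also use that $E\ln(\sup\varrho/\varrho(t))\le1$ when a real random variable $t$ has a log-concave density $\varrho$ [3].

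**Lemma 3.1.** *Let $w$ be a standard Gaussian vector in $\mathbb R^d$, $d\ge2$, conditioned on a convex set $K$ of positive measure. Let $\|z\|\le1$ and $\kappa>0$. Partition $\mathbb R$ into intervals of length $2\kappa$, one of them centered at $E\langle w,z\rangle$, and let $Y$ be the interval containing $\langle w,z\rangle$. Then*

$$E\big\|E[w\mid Y]-Ew\big\|^2\le c\,e^{-\kappa^2/4}. \tag{5}$$

*Proof.* We may assume $z\neq0$. Let $t=\langle w,z\rangle/\|z\|$ have density $\varrho$, let $K_t$ be the corresponding slice of $K$, and let $\mu(t)=E[w\mid t]$. By Prékopa's theorem,

$$\Phi(t,\xi)=\ln\int_{K_t}e^{-\|w-\xi\|^2/2}\,dw$$

is jointly concave. The function $\Phi(t,0)$ equals $\ln\varrho(t)$ up to a constant, and Jensen's inequality gives

$$\Phi(t,\xi)\ge\Phi(t,0)+\langle\mu(t),\xi\rangle-\|\xi\|^2/2.$$

Apply concavity at the midpoint of $(t,\xi)$ and $(t',-\xi)$, with $\xi=(\mu(t)-\mu(t'))/2$. This yields

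$$\ln\sup\varrho\ge\tfrac12\ln\varrho(t)+\tfrac12\ln\varrho(t')+\tfrac18\|\mu(t)-\mu(t')\|^2.$$

Averaging over independent $t,t'$ gives $E\|\mu(t)-Ew\|^2\le4$. As $Y$ is a function of $t$, this proves (5) for $\kappa\le1$.

Now let $\kappa>1$. Concavity of $\xi\mapsto\ln\int_Ke^{-\|w-\xi\|^2/2}dw$ gives $Ee^{\langle\xi,w-Ew\rangle}\le e^{\|\xi\|^2/2}$. By Jensen's inequality, conditioning on an event of probability $P$ therefore moves the mean by at most $\sqrt{2\ln(1/P)}$. Number the intervals so that the central one has index $0$. By Chernoff's bound, interval $j\ne0$ has probability $P_j\le e^{-(2|j|-1)^2\kappa^2/2}$. Using $P_j\ln(1/P_j)\le\sqrt{P_j}$ and $P_0\ln(1/P_0)\le1-P_0$, the left side of (5) is at most

$$2\sum_jP_j\ln(1/P_j)\le4\sum_{j\ne0}\sqrt{P_j}\le c\,e^{-\kappa^2/4}.\qquad\square$$

The hard functions are built from

$$\pi(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad Q_R(x)=4\left(\sqrt{R^2+\|x\|^2}-R\right).$$

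The first two derivatives of $\pi$ are bounded independently of the dimension, and $\nabla Q_R(x)=4\pi(x/R)$. The next lemma will locate the stationary points.

**Lemma 3.2.** *If $\|q\|\ge160$ and $\|4\pi(x)-\pi'(x)q\|\le1$, then $\langle q,\pi(x)\rangle\ge0.9\|q\|$.*

*Proof.* Let $\rho=\sqrt{1+\|x\|^2}$. The symmetric matrix $\pi'(x)$ has eigenvalue $\rho^{-3}$ along $x$ and $\rho^{-1}$ on $x^\perp$. Thus $\|q\|\rho^{-3}\le5$, which gives $\rho^2>10$ and $\|\pi(x)\|^2>0.9$. Let $\vartheta$ be the angle between $q$ and $x$. The radial and tangential components of the hypothesis give $\|q\|\rho^{-3}\cos\vartheta\ge2$ and $\|q\|\rho^{-1}\sin\vartheta\le1$. Hence $\vartheta$ is acute with $\tan\vartheta\le1/20$, and so $\|\pi(x)\|\cos\vartheta\ge0.9$. □

Fix integers $0\le b<H$, and define the scales

$$R_\ell=\max\{(3/2)^\ell,\,2^b3^{\ell-b}\}\quad(\ell\le b),\qquad R_\ell=2^b(3/2)^{\ell-b}\quad(\ell\ge b).$$

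They satisfy $R_0=1$, $R_b=2^b$, and

$$\tfrac32\le R_\ell/R_{\ell-1}\le3,\qquad R_\ell\le2^\ell,\qquad\sum_\ell2^{-\ell}R_\ell\le10. \tag{6}$$

Put $\lambda_\ell=200R_\ell$, $D_0=4\lambda_0$ and $D_\ell=2D_{\ell-1}+7\lambda_\ell$. By (6), $D_\ell\le c2^\ell$.

Fix a nondecreasing $C^2$ function $\sigma$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Let $\psi(y)=6\max\{y-1/4,0\}^3$, so that $\psi'\ge1$ on $[1/2,1]$ and $\psi(1)\le3$.

Split the variables into a group $z_0\in\mathbb R^d$ of level $0$ and groups $x_\ell,z_\ell\in\mathbb R^k$ of levels $\ell=1,\ldots,H$. Here $k=\lfloor n/(4H)\rfloor\ge1$ and $d=n-2Hk\ge n/2$. For a base level $a\in\{0,b\}$, we define *modules* $(V,\Theta)$ recursively. They depend on vectors called *keys*, through scalars called *readings*.

- A module of level $a$ has one *leaf key* $v$ with $5/6\le\|v\|\le2$. Its reading is $y=\langle v,\pi(z_a/R_a)\rangle$, and we set $V=\lambda_a(2+y)$ and $\Theta=\sigma(y)$.
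- A module of level $\ell>a$ consists of two modules $(V^\pm,\Theta^\pm)$ of level $\ell-1$ and two unit *switch keys* $q,q'$. The two submodules use the same variables but have separate keys. With the readings $y=\langle q,\pi(x_\ell/R_\ell)\rangle$ and $y'=\langle q',\pi(z_\ell/R_\ell)\rangle$, we set $\Theta=\sigma(y')$ and

$$\begin{aligned}V={}&(1-\sigma(y))\big[V^-+\lambda_\ell\Theta^-(1+y)\big]\\&+\sigma(y)\big[D_{\ell-1}+2\lambda_\ell+V^++\lambda_\ell\Theta^+(1+y')\big]+\lambda_\ell\psi(y).\end{aligned} \tag{7}$$

The keys are ordered as follows: those of $V^-$, then $q$, then those of $V^+$, then $q'$.

Given a module $(V,\Theta)$ of level $H$, let $F_a=Q-V$. Here $Q$ is the sum over all groups of $Q_{\max\{R_\ell,R_a\}}$ applied to the group, where $\ell$ is its level. Given the keys of $F_0$, we choose those of $F_b$ by replacing each module of level $b$ by a leaf that carries its last key. Then $F_0$ and $F_b$ have the same function $\Theta$.

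**Lemma 3.3.** *There is an absolute constant $c_1\ge1$ such that, for $a\in\{0,b\}$:*

1. *$F_a$ has a global minimizer, $F_a(0)-\min F_a\le c_12^H$, and $\nabla F_a$ is $c_12^{-a}$-Lipschitz.*
2. *$\Theta=1$ at every point where $\|\nabla F_a\|\le1$.*
3. *$|F_0-F_b|\le c_1(b+1)2^b$.*
4. *Let $a=0$, and view $V$ as a function of the ordered readings $y_1,y_2,\ldots$. If $y_j\le1/4$ for all $j\ge i$, then setting the readings after $y_i$ to zero leaves $V$ unchanged. If $y_i$ is a leaf reading, then $V$ is affine in $y_i$ on $(-\infty,1/2]$, with slope in $[0,200]$.*

*Proof.* (1) By induction, $0\le V\le D_\ell$ at level $\ell$. Since $Q$ is nonnegative, coercive and zero at the origin, the first two claims follow.

Write (7) as

$$V=(1-\sigma(y))V^-+\sigma(y)(V^++D_{\ell-1})+\lambda_\ell Z.$$

By (6), the derivatives of order $j=1,2$ of $\sigma(y)$ and $Z$ have norms at most $cR_\ell^{-j}$. Let $g_\ell$ and $h_\ell$ be the suprema of $\|\nabla V\|$ and $\|\nabla^2V\|$ over modules of level $\ell$. Then $g_a\le c$, $h_a\le c2^{-a}$, and

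$$g_\ell\le g_{\ell-1}+c\frac{2^\ell}{R_\ell},\qquad h_\ell\le h_{\ell-1}+c\left(\frac{g_{\ell-1}}{R_\ell}+\frac{2^\ell}{R_\ell^2}\right).$$

Since $R_\ell\ge2^a(3/2)^{\ell-a}$, we obtain $g_\ell\le c(4/3)^{\ell-a}$ and $h_\ell-h_{\ell-1}\le c2^{-a}(8/9)^{\ell-a}$. Hence $h_H\le c2^{-a}$. Finally, $\|\nabla^2Q\|\le4\cdot2^{-a}$.

(2) We prove a stronger statement by induction on the level. For any $\mu\ge0$, if the partial gradient of $Q-V-\mu\Theta$ has norm at most $1$ in each group used by the module, then $\Theta=1$.

For a leaf, Lemma 3.2 applies to $(200+\mu\sigma'(y)/R_a)v$ and gives $y\ge0.9\|v\|\ge3/4$.

At a higher level, the second bracket in (7) is at least the first, so

$$\partial_yV\ge\lambda_\ell\big[(1-\sigma(y))\Theta^-+\psi'(y)\big].$$

If $y\le1/2$, the induction hypothesis for $V^-$, with multiplier $\lambda_\ell(1+y)$, gives $\Theta^-=1$. If $y\ge1/2$, then $\psi'(y)\ge1$. In both cases $\partial_yV\ge\lambda_\ell$, so Lemma 3.2 in the group $x_\ell$ gives $y\ge0.9$. Thus $\sigma(y)=1$, and the induction hypothesis for $V^+$, with multiplier $\lambda_\ell(1+y')$, gives $\Theta^+=1$. It follows that $\partial_{y'}(V+\mu\Theta)\ge\lambda_\ell$. Lemma 3.2 in the group $z_\ell$ gives $y'\ge0.9$, so $\Theta=1$.

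(3) At level $b$, the two versions of $V$ lie in $[0,D_b]$ and share the same $\Theta$. By (7), their difference at each higher level is a convex combination of differences at the preceding level. It is therefore at most $D_b$. For $R\le2^b$ we have $4\|x\|-4\cdot2^b\le Q_R(x)\le4\|x\|$. At most $2b$ groups have level below $b$, so the two versions of $Q$ differ by at most $8b2^b$.

(4) We use induction in (7). If key $i$ belongs to $V^-$, then $\sigma(y)=\psi(y)=\Theta^-=0$, so $V=V^-$. If it is $q$, then $\sigma(y)=0$ removes all later readings. If it belongs to $V^+$, then $\Theta^+=0$ removes $y'$. If it is $q'$, there is nothing to prove.

For the last claim, the leaf's own function $\Theta$ vanishes when $y_i\le1/2$. Each higher level then multiplies its slope $200$ by a number in $[0,1]$. □

We now show that a call with accuracy $\delta$ is worth at most about $\exp(-c(\delta/\delta_*)^2)$ exact calls.

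**Theorem 3.4.** *There are absolute constants $c_2,c_3>0$ with the following property. Let $T\ge c_2$ and $n\ge c_2\ln^2T$. For every method there are $f\in\mathcal F(L,\Delta)$ and an oracle satisfying A3 such that, with probability at least $2/3$, no call whose index $i$ satisfies*

$$i\le e^{\sqrt n}\qquad\text{and}\qquad\sum_{j\le i}\exp\big(-c_3(\delta_j/\delta_*)^2\big)\le c_3nT \tag{8}$$

*is made at an $\epsilon$-stationary point. On this event, reaching such a point within $e^{\sqrt n}$ calls requires*

$$W_p\ge c(p)\,\frac{nL\Delta}{\epsilon^2}\left(\frac{\sqrt n\,LC}{\epsilon^2}\right)^p$$

*for every $p\ge0$, where $c(p)>0$ depends only on $p$.*

*Proof.* Let $H=\lfloor\log_2(T/c_1^2)\rfloor$. For large $c_2$, we have $1\le H\le\sqrt n/1000$ and $k\ge200\sqrt n$. Fix any $0\le b<H$, and define

$$f^{(a)}(u)=\frac{c_1\epsilon^2}{L}\,F_a\!\left(\frac{L(u-u_0)}{c_1\epsilon}\right). \tag{9}$$

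By Lemma 3.3, $f=f^{(0)}$ belongs to $\mathcal F(L,\Delta)$, and all its $\epsilon$-stationary points have $\Theta=1$.

Draw the keys independently. The switch keys are uniform on $\{\pm k^{-1/2}\}^k$, and the $2^H$ leaf keys are $v_t=w_t/\sqrt d$, with $w_t$ standard Gaussian. By Gaussian concentration, some leaf has norm outside $[5/6,2]$ with probability at most $1/9$. We use the same formulas for such keys and discard them at the end.

*A simulated oracle.* The simulation has stages $t=1,\ldots,2^H$. In stage $t$, the keys preceding $v_t$ are *released*. We maintain a convex set $K_t$ containing $w_t$, initially $\mathbb R^d$. Let $\hat w_t$ be the mean of the standard Gaussian conditioned on $K_t$.

Given a call with accuracy $\delta$, put

$$h=\min\left\{\frac1{16},\frac{LC\delta}{200c_1\epsilon^2}\right\}.$$

Partition $\mathbb R$ into intervals of length $2h$, one of them centered at $\langle\hat w_t,\pi(z_0)\rangle/\sqrt d$. Find the interval containing the reading of $v_t$, let $\tilde y$ be its midpoint, and intersect $K_t$ with the corresponding slab. The answer is computed from (9) as follows.

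- If $\tilde y\le1/8$, use the true readings of released keys, $\tilde y$ for $v_t$, and zero for all later keys.
- If $\tilde y>1/8$, end the stage and release every key before the next leaf, or all keys if no leaf remains. Use the true readings of released keys and zero for the others.

After the last stage, all answers are exact.

A call in stage $t$ is *lucky* if some key after $v_t$ has reading above $1/4$. Consider a call that is not lucky. In the first case above, the reading of $v_t$ is at most $3/16$. By Lemma 3.3(4), the error is then at most $200hc_1\epsilon^2/L\le C\delta$. In the second case, the key following $v_t$ is a switch key and has been released, so Lemma 3.3(4) shows that the answer is exact.

The actual oracle follows the simulation before the first lucky call and is exact from that call on. It therefore satisfies A3.

*Analysis of the simulation.* Stop the simulation before the first call that violates (8). Condition on the random seed of the method, the released keys, and the intervals found so far. By induction, $w_t$ is then a Gaussian conditioned on $K_t$, and the later keys retain their independent initial laws.

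There are fewer than $3\cdot2^H$ keys. Hoeffding's inequality and the Gaussian tail bound show that a lucky call occurs with probability at most

$$3\cdot2^He^{\sqrt n}e^{-k/32}\le1/9.$$

Each $\hat w_t$ is a martingale starting at zero, and it changes only during stage $t$. Apply Lemma 3.1 to each call, with $\kappa=\sqrt d\,h$. Orthogonality of martingale increments gives, for small $c_3$,

$$E\sum_t\|\hat w_t\|^2\le c\,E\sum_j\left(e^{-d/1024}+e^{-c_3(\delta_j/\delta_*)^2}\right)\le c(1+c_3nT).$$

When stage $t$ ends, the last measured reading exceeds $1/16$ throughout $K_t$. Hence $\|\hat w_t\|^2\ge d/256$. By Markov's inequality, all stages end with probability at most $256c(1+c_3nT)/(d2^H)$. This is at most $1/9$ when $c_3$ is small and $c_2$ is large.

By averaging, there are keys of admissible norms for which, with probability at least $2/3$, no call is lucky and the last stage does not end. On this event the actual and simulated runs coincide. The last key has reading at most $1/4$ at every call, so $\Theta=0$ at all calls satisfying (8).

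The bound on $W_p$ follows because $x^pe^{-c_3x^2}$ is bounded for $x>0$. □

The reference calls of Algorithm 2 request more accuracy than a method knowing $C$ would need. The next theorem shows that calls of this kind cannot be avoided.

**Theorem 3.5.** *Let $A=2^b$ for an integer $b\ge0$, and let $0<C_0\le C/2$. Suppose that $T\ge c_2$ and $n\ge c_2\ln^2(AT)$. Then every method has at least one of the following properties.*

(a) *For some $f\in\mathcal F(L,\Delta)$ and some oracle with constant $C$, with probability at least $1/3$, none of its first $\lfloor c_3AnT\rfloor$ calls is made at an $\epsilon$-stationary point.*

(b) *For some $f\in\mathcal F(AL,\Delta)$ and some oracle with constant $C_0$, with probability at least $1/3$, it requests an accuracy*

$$\delta<c_2(b+1)\frac{\epsilon^2}{LC} \tag{10}$$

*before reaching an $\epsilon$-stationary point.*

*Proof.* We may assume $c_2\ge2c_1^2$. Apply the proof of Theorem 3.4 with $(AL,C_0)$ in place of $(L,C)$ and with the given $b$, which is smaller than $H$. For large $c_2$, the first $\lfloor c_3AnT\rfloor$ calls satisfy the corresponding conditions (8). We obtain $f^{(0)}\in\mathcal F(AL,\Delta)$ and an oracle with constant $C_0$ such that all these calls have $\Theta=0$ with probability at least $2/3$.

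Split this event according to whether one of these calls satisfies (10). If the part where one does has probability at least $1/3$, then (b) holds.

Otherwise, the part where none does has probability at least $1/3$. By Lemma 3.3,

$$f^{(b)}\in\mathcal F(L,\Delta),\qquad|f^{(0)}-f^{(b)}|\le c_1^2(b+1)\epsilon^2/L.$$

Define an oracle for $f^{(b)}$ that copies the oracle for $f^{(0)}$ before the first request satisfying (10), and is exact from that request on. Its error is at most $C_0\delta+C\delta/2\le C\delta$. On the event under consideration, the two runs coincide during these calls. Points with $\Theta=0$ are not $\epsilon$-stationary for $f^{(b)}$ either, so (a) holds. □

**Remark 3.6.** *Fix $K\ge1$. Suppose that, on every instance with constants $(L',C_0)$, a method keeps $\delta\ge\epsilon^2/(KL'C_0)$ until it reaches an $\epsilon$-stationary point. Let $\rho=C/(KC_0)$ be large, and take the largest $b$ with $c_2(b+1)2^b\le\rho$. Then (b) is excluded. In the range of Theorem 3.5, the method needs $\Omega(nT\rho/\ln\rho)$ calls when the true oracle constant is $C$.*

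## 4 Application to Model-Free Steady-State Optimization

Following [7], consider an unknown system $x_{t+1}=\varphi(x_t,u)$ and a cost $F$ satisfying:

**A4.** Each map $\varphi(\cdot,u)$ is $L_\varphi$-Lipschitz, with $0<L_\varphi<1$.

**A5.** Each function $F(\cdot,u)$ is $L_F$-Lipschitz.

The objective is $f(u)=F(x^*(u),u)$, where $x^*(u)$ is the steady state. An oracle is obtained by holding the input at $u$ until $\|x_{t+1}-x_t\|\le\delta$ and reporting $F(x_{t+1},u)$. By [7, Lemma 3.4], it satisfies A3 with $C=L_FL_\varphi/(1-L_\varphi)$.

**Corollary 4.1.** *Suppose that A1, A2, A4 and A5 hold, and let $\epsilon$ be sufficiently small. With probability at least $1-\epsilon^2$, Algorithm 3 produces an $\epsilon$-stationary input within*

$$2^{15}\,\frac{nL\Delta}{\epsilon^2}\left(2+\frac{\ln\left(1+2\bar M\sqrt n\,\epsilon^{-3}\right)}{|\ln L_\varphi|}\right)$$

*time steps. Here $\bar M$ is the largest distance, at the start of one of these calls, between the state and the steady state for that call.*

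*Proof.* During a call, $\|x_{t+1}-x_t\|\le2\bar ML_\varphi^t$. The call therefore lasts at most $2+\ln(1+2\bar M/\delta)/|\ln L_\varphi|$ time steps. For small $\epsilon$, every request up to run $J$ has $\delta\ge\epsilon^3/\sqrt n$. The result follows from the bound on $W_0$ in (4). □

This bound has one logarithmic factor, whereas [7, Theorems 3.9 and 3.10] give three. The constant $C$ also no longer multiplies the number of calls.

## 5 Conclusion

We have shown that the unknown constant of an oracle with adjustable accuracy can be learned during the optimization, from a few audited evaluations. Under the assumptions of [7], the resulting method needs $\mathcal O(nL\Delta\epsilon^{-2})$ calls for all small $\epsilon$, with an absolute constant. For every power cost, it matches our lower bound for methods that know all the parameters. Some over-accurate evaluations are necessary for a call bound that is independent of $C$.

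The lower bounds assume $n\gtrsim\ln^2T$, cover at most $e^{\sqrt n}$ calls, and use errors that depend on earlier calls. We have not determined whether they hold for oracles without memory. The numerical constants were not optimized, and the practical performance of the method remains to be tested.
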